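# The number of bases needed for strictly-complete bounded-rank quantum-state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many fixed orthonormal bases must be measured to single out a generic rank-$r$ state among all states of a $d$-dimensional system. Baldwin, Deutsch, and Kalev showed that $4r+1$ bases suffice, outside a failure set of measure zero, when $d$ is a power of two. We show that $2r+1-\lfloor r(r-1)/(d-1)\rfloor$ bases suffice in every dimension, and that this exceeds the minimum by at most one. If the failure set is only required to have arbitrarily small measure, we find the minimum exactly: for all $r\le d-2$ it is $\lceil (2rd-r^2+1)/(d-1)\rceil$. In large dimension this is three for pure states, five for rank two, and $2r$ for every higher rank. The measurements allow robust estimation by convex optimization. For $r\ge2$ we also give $2r+1$ bases in closed form, with an explicit error bound.

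## I. Introduction

In many implementations of quantum-state tomography (QST), one setting of the apparatus measures one orthonormal basis. An arbitrary state in dimension $d$ requires $d+1$ settings, but a state of rank $r$ has only $r(2d-r)-1$ parameters and should require far fewer. Baldwin, Deutsch, and Kalev [1] argued that the useful measurements in this situation are the *rank-$r$ strictly-complete* ones. These separate almost every rank-$r$ state from all other states, whatever their rank, so that the state can be found by convex optimization.

Reference [1] constructs $4r+1$ such bases when $d$ is a power of two, extending the five bases of Goyeneche *et al.* [2]. To our knowledge this has remained the best bound for general rank and nonadaptive measurements. More is known for pure states. Three bases identify almost every pure state among pure states [3,4], and two do not [5]. If no failure set is allowed, five bases identify every pure state among all states [6], and $4r$ bases distinguish states of rank at most $r$ from one another [7]. Numerical studies find savings when the bases are chosen adaptively [8]. Recent work on density-matrix completion [9] counts measured matrix elements and does not group them into bases.

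Each basis supplies $d-1$ independent probabilities, so counting parameters suggests about $2r$ bases, half the number used in Ref. [1]. This article makes two contributions. (i) We remove the factor of two, by constructing at most $2r+1$ strictly-complete bases in every dimension. (ii) We determine exactly how many bases are needed to make the probability of the failure set arbitrarily small. The two counts differ by at most one.

Section II fixes the definitions, and Sec. III states the main theorem. The constructions are in Sec. IV and the lower bound is in Sec. V. Section VI concludes. The appendices contain two deferred proofs and a closed-form set of bases.

## II. Strict-completeness and failure probability

Let $|1\rangle,\dots,|d\rangle$ be the computational basis. A collection of $b$ orthonormal bases defines a linear map $\mathcal M$ that sends a Hermitian matrix to its expectation values in the basis vectors. Let $\mathcal L$ be the real span of the measured projectors. Every basis resolves the identity, so
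$$\mathbb 1\in\mathcal L,\qquad \dim\mathcal L\le b(d-1)+1. \tag{1}$$
We write $n=r(2d-r)$ for the dimension of the manifold of positive semidefinite (PSD) matrices of rank $r$.

A PSD matrix $\rho$ is *determined* if no other PSD matrix has the same image under $\mathcal M$. Suppose that the support of $\rho'$ lies in that of $\rho$, and that $X\ge0$ has the same image as $\rho'$. Then $\rho+t(X-\rho')$ is PSD for small $t>0$ and has the same image as $\rho$. Being determined is therefore a property of the support, and it passes to subspaces.

**Definition 1:** The *failure probability* at rank $r$ is the Haar measure of the set of $r$-dimensional subspaces that are not determined. The measurement is *rank-$r$ strictly-complete* if its failure probability is zero.

This is the notion of Ref. [1]. By the preceding remark, it covers almost every state of each smaller rank as well. Our constructions have a slightly stronger property.

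**Definition 2:** For a subspace $V$, let $\mathcal K_V$ be the cone of Hermitian $\Delta$ such that $\langle z|\Delta|z\rangle\ge0$ for all $z\perp V$. A finite list of real linear functionals *stably determines* $V$ if their only common zero in $\mathcal K_V$ is $\Delta=0$.

If $\rho$ is supported in $V$ and $X\ge0$, then $X-\rho\in\mathcal K_V$. A stably determined subspace is thus determined. The unit sphere of $\mathcal K_V$ is compact, so stable determination of a given $V$ survives every sufficiently small perturbation of the functionals.

Outside a set of measure zero, an $r$-dimensional subspace has the form
$$V=\text{column span of }\begin{pmatrix}\mathbb 1_r\\ Z\end{pmatrix}. \tag{2}$$
We number the rows of $Z$ from $r+1$ to $d$.

## III. The minimal number of bases

Define
$$b_*=\left\lceil\frac{r(2d-r)+1}{d-1}\right\rceil,\qquad b_+=2r+1-\left\lfloor\frac{r(r-1)}{d-1}\right\rfloor .$$

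**Theorem 1:** Let $1\le r\le d-2$.

(a) There are $b_+$ orthonormal bases that stably determine almost every $r$-dimensional subspace. In particular, they are rank-$r$ strictly-complete.

(b) For every $\varepsilon>0$ there are $b_*$ orthonormal bases that stably determine all $r$-dimensional subspaces outside a set of measure less than $\varepsilon$.

(c) There is $\varepsilon_0(d,r)>0$ such that every collection of $b<b_*$ orthonormal bases has failure probability at least $\varepsilon_0$. If $b(d-1)<r(2d-r)$, the failure probability is one.

Since $b_*=2r+1-\lfloor (r(r-1)+d-2-r)/(d-1)\rfloor$, we have $b_*\le b_+\le b_*+1$. The two numbers agree exactly when the remainder of $r(r-1)$ modulo $d-1$ is at most $r$. In those cases, which include $r=1$ and $r=2$, the theorem gives the minimal number of strictly-complete bases.

| Rank | Ref. [1], $d$ a power of two | Failure probability zero, $b_+$ | Arbitrarily small failure probability, $b_*$ |
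|---|---|---|---|
| $r=1$, $d\ge3$ | 5 | 3 (minimal) | 3 (minimal) |
| $r=2$, $d\ge4$ | 9 | 5 (minimal) | 5 (minimal) |
| $r\ge3$, $d>r^2$ | $4r+1$ | $2r+1$ | $2r$ (minimal) |

Stable determination gives the following version of the robustness statement in Ref. [1].

**Corollary 1 (robustness):** Let $V$ be stably determined by the bases in (a) or (b). There is a constant $C_V$, depending on $V$ and the bases, with the following property. Suppose that the data $\mathbf f$ satisfy $\|\mathbf f-\mathcal M[\rho]\|\le\epsilon$ for a state $\rho$ supported in $V$. Then every $X\ge0$ with $\|\mathbf f-\mathcal M[X]\|\le\epsilon$ satisfies $\|X-\rho\|\le2C_V\epsilon$.

*Proof:* Take $1/C_V$ to be the minimum of $\|\mathcal M[\Delta]\|$ on the unit sphere of $\mathcal K_V$. $\square$

The corollary applies, for example, to least-squares estimation over PSD matrices. Appendix C gives $2r+1$ bases for which the constant is explicit.

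## IV. Building the bases

Both constructions start from a multigraph $G$ on $\{1,\dots,d\}$. It has two parallel edges $(j,k)$ whenever $j<k$ and $j\le r$. They stand for the real and imaginary parts of the entries in the first $r$ rows of the density matrix. We divide these edges among the bases with the theorem of Nash-Williams [10]: the edges of a loopless multigraph can be partitioned into $f$ forests if and only if every set of $m\ge1$ vertices spans at most $f(m-1)$ edges.

### A. Bases from forests

We first attach a basis to each forest. The merging rule is the one used for pure states by Zambrano, Pereira, and Delgado [4]. The new step is to combine different forests so that positivity can be applied one column at a time.

Let $F$ be a forest on $\{1,\dots,d\}$, with an angle $\theta_e$ and a phase $\varphi_e$ on each edge. Initially every vertex $j$ is a cluster with *carrier* vector $|j\rangle$. Process the edges $e=(j,k)$, $j<k$, in order of increasing $k$, breaking ties arbitrarily. Let $u_e$ and $v_e$ be the current carriers of the clusters of $j$ and $k$. Merge these clusters and form
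$$\cos\theta_e\,e^{i\varphi_e}u_e+\sin\theta_e\,v_e,\qquad -\sin\theta_e\,e^{i\varphi_e}u_e+\cos\theta_e\,v_e. \tag{3}$$
The first vector is the new carrier, and the second is set aside. Each step rotates two members of an orthonormal basis. The vectors set aside and the final carriers therefore form an orthonormal basis $\mathbb B_F$.

**Lemma 1:** Assume that every $\sin2\theta_e$ is nonzero. If a Hermitian $\Delta$ has zero diagonal in the computational basis and in $\mathbb B_F$, then $\mathrm{Re}\,(e^{-i\varphi_e}\langle u_e|\Delta|v_e\rangle)=0$ for every edge $e$.

*Proof:* The expectation values of $\Delta$ in the two vectors (3) have the same sum as those in $u_e$ and $v_e$. By induction, every carrier has expectation value zero. Expanding the expectation value of the new carrier gives the claim. $\square$

*Proof of Theorem 1(a):* Any $m$ vertices of $G$ span at most $2\sum_{k=1}^{m-1}\min(r,k)$ edges. The ratio of this bound to $m-1$ is nondecreasing in $m$, and at $m=d$ it equals $2r-r(r-1)/(d-1)$. Hence $G$ splits into $b_+-1$ forests. We measure their bases together with the computational basis, choosing the parameters below.

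Let $V$ be as in Eq. (2), and let $\Delta\in\mathcal K_V$ satisfy $\mathcal M[\Delta]=0$. The diagonal of $\Delta$ vanishes. Suppose that its leading $(k-1)\times(k-1)$ block vanishes, where $k\ge2$, and put
$$c=(\Delta_{1k},\dots,\Delta_{k-1,k})^T.$$
We will show that $c=0$, so that $\Delta=0$ follows by induction.

Let $V_{k-1}\subseteq\mathbb C^{k-1}$ be the projection of $V$ onto the first $k-1$ coordinates. We claim that $c\in V_{k-1}$. For $k\le r+1$ this is automatic. Otherwise take $z\in\mathbb C^{k-1}$ orthogonal to $V_{k-1}$. Then $z\perp V$ and $\langle z|\Delta|z\rangle=0$. The form $\Delta$ is PSD on $V^\perp$, so $\langle z|\Delta|z'\rangle=0$ for every $z'\perp V$. By Eq. (2) we can choose $z'\in|k\rangle+\mathbb C^r$. This gives $\langle z|c\rangle=0$ and proves the claim.

Now consider an edge $e=(j,k)$, $j<k$, in a forest $F$. The vector $u_e$ is the carrier of the component of $j$ in $F$ restricted to $\{1,\dots,k-1\}$. The vector $v_e$ lies in $\mathbb C^k$, and its last coordinate is a nonzero product of sines. Lemma 1 therefore gives
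$$\mathrm{Re}\,\big(e^{-i\varphi_e}\langle u_e|c\rangle\big)=0. \tag{4}$$
Taken over all forests, these are $2\min(r,k-1)$ real equations. Vectors in $V_{k-1}$ are parametrized by their first $\min(r,k-1)$ complex coordinates, so the system is square. Its determinant $D_k$ is a polynomial in the real coordinates of $Z$ and is analytic in the angles and phases.

We check that $D_k$ is not identically zero at $Z=0$. Within one forest, the smaller neighbors of $k$ lie in different components of the restriction to $\{1,\dots,k-1\}$. Set the phases in that restriction to zero. Choose its angles in $\{0,\pi/2\}$ so that each merge keeps the carrier on the side containing such a neighbor, when there is one. Then $u_{(j,k)}=|j\rangle$. Give the two parallel edges $(j,k)$ the phases $0$ and $\pi/2$. Equations (4) now say that $c_j=0$ for $j\le\min(r,k-1)$, so $D_k\ne0$.

A finite product of nonzero analytic functions is nonzero almost everywhere. Almost every choice of parameters thus has all $\sin2\theta_e\ne0$ and all $D_k\neq0$ at $Z=0$. Fix such a choice. Then $\prod_kD_k$ is a nonzero polynomial in $Z$, and the induction succeeds outside its zero set. $\square$

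### B. Removing one more basis

For $r\le2$, part (b) follows from (a), so assume $r\ge3$. Label the two edges $(j,k)$ of $G$ by the functionals $\mathrm{Re}\,\Delta_{jk}$ and $\mathrm{Im}\,\Delta_{jk}$. Let $G'$ be obtained by deleting the $d-r$ edges $\mathrm{Re}\,\Delta_{rk}$ with $k>r$. It has $n-d$ edges. We replace all the deleted edges by just two functionals,
$$Q_1=\sum_{k>r}\eta^k\,\mathrm{Re}\,\Delta_{rk},\qquad Q_2=\sum_{r<j<k}\eta^k\delta^j\,\mathrm{Re}\,\Delta_{jk}.$$
The separated scales are suggested by Goldfarb's deformed cubes, whose vertices all survive projection to a plane [11].

**Lemma 2:** For almost every $V$, the following holds for all sufficiently small $\delta>0$ and then all sufficiently small $\eta>0$. The diagonal entries, the edge functionals of $G'$, and $Q_1,Q_2$ stably determine $V$.

*Proof:* Use Eq. (2), and assume that $y_k=\mathrm{Re}\,Z_{kr}\ne0$ for all $k>r$. Put $y_r=1$. Let $\Delta\in\mathcal K_V$ be a common zero of the functionals. The first $r$ columns of $\Delta$ vanish, except for the real entries $h_k=\Delta_{kr}$, $k>r$. Vectors in $V^\perp$ have the form $(-Z^\dagger z,z)$. Membership in $\mathcal K_V$ therefore says that the matrix
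$$S_{jk}=\Delta_{jk}-Z_{jr}h_k-h_j\overline{Z_{kr}},\qquad j,k>r,$$
is PSD. Its real part is PSD too, so $\mathrm{Re}\,S_{jk}=y_jy_k\,w_j\cdot w_k$ for some real vectors $w_k$. Put $w_r=0$. From $\Delta_{kk}=0$ we obtain $h_k=-y_k|w_k|^2/2$, and hence
$$\mathrm{Re}\,\Delta_{jk}=-\tfrac12y_jy_k|w_j-w_k|^2,\qquad j,k\ge r.$$
With $t=\sum_{j>r}\delta^jy_j$, it follows that
$$0=2(Q_2-tQ_1)=\sum_{k>r}\eta^ky_k\Big(t|w_k|^2-\sum_{r<j<k}\delta^jy_j|w_k-w_j|^2\Big). \tag{5}$$
Regard the right side as a quadratic form in $\tilde w_k=\eta^{k/2}w_k$. As $\eta\to0$ it converges to
$$\sum_{k>r}\Big(y_k\sum_{j\ge k}\delta^jy_j\Big)|\tilde w_k|^2 .$$
For small $\delta$ each coefficient is positive, because its leading term is $\delta^ky_k^2$. The form (5) is then positive definite for small $\eta$. Thus all $w_k$ and $h_k$ vanish. The PSD matrix $S$ has zero diagonal, so $S=0$ and $\Delta=0$. $\square$

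To fit these functionals into $b_*$ bases we need a particular decomposition of $G'$, proved in Appendix A.

**Lemma 3:** The graph $G'$ splits into $b_*-1$ forests, among which are three distinct forests $F_0,F_1,F_2$ with the following properties. In $F_0$, the edges that meet $\{r+1,\dots,d\}$ are exactly the edges $\mathrm{Im}\,\Delta_{rk}$, $k>r$. In $F_1$ and $F_2$, the vertex $r$ is isolated.

*Proof of Theorem 1(b):* Let $H$ be Hermitian. The computational basis and the basis $\{e^{i\theta H}|j\rangle\}$ together measure the functionals
$$\theta^{-1}\big(\langle j|e^{-i\theta H}\Delta e^{i\theta H}|j\rangle-\Delta_{jj}\big)=\sum_kJ_{jk}+O(\theta),$$
where $J_{jk}=-2\,\mathrm{Im}(\Delta_{jk}H_{kj})=-J_{kj}$. For any real weights $\lambda_j$ they therefore measure
$$J(\lambda)=\sum_{j<k}(\lambda_j-\lambda_k)J_{jk} \tag{6}$$
up to $O(\theta)$. By choosing $H$, we can make each $J_{jk}$, $j<k$, an arbitrary real linear functional of $\Delta_{jk}$.

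Take one such basis for each forest in Lemma 3. Let $J_{jk}$ be the edge functional on the edges of that forest and zero elsewhere, with the following additions of size $\mu>0$:
$$\begin{aligned}
F_0:&\quad J_{jk}=\mu\,\eta^k\delta^j\,\mathrm{Re}\,\Delta_{jk}/(k-j) && (r<j<k),\\
F_1:&\quad J_{rk}=\mu\,\eta^k\,\mathrm{Re}\,\Delta_{rk} && (k>r),\\
F_2:&\quad J_{rk}=\mu\,k\,\mathrm{Im}\,\Delta_{rk} && (k>r).
\end{aligned}$$

Deleting an edge of a forest cuts one of its trees in two. If $\lambda$ is the indicator of the part containing the smaller endpoint, Eq. (6) gives that edge functional up to $O(\mu)$.

If $\lambda$ is the indicator of the vertex $r$, then $F_1$ gives $\mu Q_1$ and $F_2$ gives $\mu Q_0$, where $Q_0=\sum_{k>r}k\,\mathrm{Im}\,\Delta_{rk}$. If $\lambda_k=-k$ for $k>r$ and $\lambda_k=0$ otherwise, then $F_0$ gives $Q_0+\mu Q_2$. The span of the functionals (6) thus contains $Q_1$, $Q_2$, and an $O(\mu)$ perturbation of every edge functional of $G'$.

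Stable determination survives small perturbations. By Lemma 2, almost every $V$ is therefore stably determined by our $b_*$ bases once $\delta,\eta,\mu,\theta$ are taken small enough, in that order. By dominated convergence, we can fix these four parameters in turn while discarding a set of subspaces of measure less than $\varepsilon/4$ at each step. $\square$

## V. Why fewer bases fail

If $b<b_*$, Eq. (1) gives $\dim\mathcal L\le n+1$. If $b(d-1)<n$, it gives $\dim\mathcal L\le n$. Theorem 1(c) thus follows from two propositions. The first is a parameter count of the kind used for pure states in Ref. [5].

**Proposition 1:** If $r<d$ and $\dim\mathcal L\le n$, the failure probability is one.

*Proof:* Restrict $\mathcal M$ to the connected analytic manifold of rank-$r$ PSD matrices. Outside a null set, its differential has maximal rank. If that rank is less than $n$, the constant-rank theorem gives a fiber of positive dimension through each such point. Otherwise the restriction is locally open as a map into the range of $\mathcal M$. For small $t>0$ there is then $\rho'\ge0$ with $\mathcal M[\rho']=\mathcal M[\rho-t\mathbb 1]$. The full-rank matrix $\rho'+t\mathbb 1$ has the same data as $\rho$. $\square$

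Counting cannot handle $\dim\mathcal L=n+1$, since Ref. [1] exhibits a strictly-complete generalized measurement with exactly $n+1$ outcomes. This case occurs, for instance, for four bases at rank two in every dimension. The obstruction is that the measurement contains a basis.

**Proposition 2:** Let $r\le d-2$. There is $\varepsilon_0(d,r)>0$ such that the failure probability is at least $\varepsilon_0$ whenever $\dim\mathcal L=n+1$ and $\mathcal L$ contains the projectors of an orthonormal basis.

The proof is in Appendix B. If the failure probability could tend to zero, the boundary of the limiting set of measurement vectors would lie on a hypersurface of degree $r+1$. A basis contributes $d$ flat pieces to a section of that boundary, which forces $d\le r+1$.

## VI. Summary and conclusions

Strictly-complete tomography at rank $r$ needs at most $2r+1$ bases in any dimension. The exact number needed for arbitrarily small failure probability is $b_*$, and at most one further basis makes that probability zero.

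When $b_+=b_*+1$, we have not decided whether $b_*$ bases can have failure probability exactly zero. The bases of Sec. IV B establish the threshold, but they are nearly parallel and hence sensitive to noise. The bases of Appendix C come with a quantitative guarantee and are the more natural choice for an experiment.

## Appendix A: Proof of Lemma 3

Put $f=b_*-1$, so that $f(d-1)\ge n-d+2$. For $r\ge3$ and $d\ge r+2$ we have
$$(r+2)(d-1)<n+1\le2r(d-1).$$
Hence $r+2\le f\le2r-1$, and $p=2r+1-f$ satisfies $2\le p\le r-1$.

Let $F_0$ consist of the imaginary edges $(r,k)$ for $k>r$, $(j,r)$ for $j\le p$, and $(j,j+1)$ for $p\le j\le r-2$. This is a spanning tree of the required kind. It leaves $2(r-1)-p=f-3$ edges at the vertex $r$. Let $G''$ be $G'$ with the edges of $F_0$ and the vertex $r$ removed. Its number of edges is
$$(n-d)-(d-1)-(f-3)\le(f-1)(d-2). \tag{A1}$$

We verify the Nash-Williams condition for splitting $G''$ into $f-1$ forests. Take $c$ vertices below $r$ and $\ell$ vertices above $r$. If $c=0$ they span no edges. In general they span at most $c(c-1)+2c\ell$ edges, and if $c=r-1$ they span exactly $r-1-p$ fewer than this. Set
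$$s(c,\ell)=(f-1)(c+\ell-1)-c(c-1)-2c\ell .$$

For $c=r-1$ the condition reads $s(r-1,\ell)\ge-(r-1-p)$. It holds at $\ell=d-r$ by Eq. (A1). It then holds for smaller $\ell$, because the slope in $\ell$ is $f-2r+1\le0$.

For $1\le c\le r-2$, note that $s(c,\ell)-(c-1)(r-2-c)$ is affine in $c$. At $c=1$ it equals $(f-3)\ell\ge0$, and at $c=r-1$ it equals $s(r-1,\ell)+r-2\ge0$. Hence $s(c,\ell)\ge0$, as required.

Split $G''$ into $f-1$ forests, and add the $f-3$ remaining edges at $r$ to different forests. No cycle is created, and $r$ stays isolated in two of the forests. $\square$

## Appendix B: Proof of Proposition 2

We use the following form of the degree modulo two [12].

**Lemma 4:** Let $\psi$ be a smooth semialgebraic map from the states of rank at most $r$ on $\mathbb C^w$, $w>r$, to a sphere or affine space of the same dimension $r(2w-r)-1$. Let $B$ be the image of the states of rank less than $r$. If $\psi$ is not onto, every regular value outside $B$ has an even number of preimages.

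*Proof:* The set $B$ is compact and semialgebraic, of codimension at least $2(w-r)+1\ge3$. Its complement is therefore connected. Over the complement, $\psi$ is a proper map between manifolds of equal dimension, so all regular values have preimages of the same parity. A value outside the image has none. $\square$

For an $r$-dimensional subspace $V$, let $\mathcal L_V=\{Y\in\mathcal L:YV=0\}$. These matrices play the role of stress matrices in rigidity theory [13]. At a matrix with support $V$, the normal space to the rank-$r$ PSD matrices is $\{Y:YV=0\}$. The differential of $\mathcal M$ there has rank $\dim\mathcal L-\dim\mathcal L_V$. When $\dim\mathcal L=n+1$, it is thus injective exactly when $\mathcal L_V$ is a line.

Suppose that the proposition is false. Take a sequence $\mathcal L_\nu$ satisfying its hypotheses, with failure probability tending to zero. After unitary rotations, each $\mathcal L_\nu$ contains all diagonal matrices. Choose Hilbert–Schmidt orthonormal bases $A_{\nu,1},\dots,A_{\nu,n}$ of their traceless parts. Passing to a subsequence, assume that $A_{\nu,i}\to A_i$. From now on, $\mathcal L$ is the span of $\mathbb 1,A_1,\dots,A_n$. It has dimension $n+1$ and contains the diagonal matrices.

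Let $\phi_\nu(\rho)=(\mathrm{Tr}\,A_{\nu,i}\rho)_i\in\mathbb R^n$, and let $\phi$ be the limiting map. The images of the full state space are convex bodies $K_\nu\to K$. Their interiors contain the origin and are exactly the images of the full-rank states.

Let $\mathcal R$ be the manifold of rank-$r$ states and $\overline{\mathcal R}$ its closure. The Hilbert–Schmidt volume on $\mathcal R$ is finite and unitarily invariant. If $\Omega_\nu\subseteq\mathcal R$ is the set of states determined by $\mathcal L_\nu$, then $\mathrm{vol}(\mathcal R\setminus\Omega_\nu)\to0$.

**Step 1: $\phi(\overline{\mathcal R})\subseteq\partial K$.** The map $\phi_\nu$ sends $\Omega_\nu$ injectively into $\partial K_\nu$. If $\phi(\rho)$ were interior for some $\rho\in\mathcal R$, a fixed neighborhood of $\rho$ would map into the interior of $K_\nu$ for all large $\nu$. This neighborhood would miss $\Omega_\nu$, which is impossible. The inclusion follows. Taking a supporting hyperplane at $\phi(\rho)$, we see that every $\mathcal L_V$ contains a nonzero PSD matrix.

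**Step 2: $\phi(\overline{\mathcal R})=\partial K$.** Put $\psi=\phi/|\phi|$ and, for large $\nu$, $\psi_\nu=\phi_\nu/|\phi_\nu|$. These map $\overline{\mathcal R}$ to the sphere $S^{n-1}$, and $\psi_\nu$ is injective on $\Omega_\nu$. We must show that $\psi$ is onto.

If it is not, then neither is $\psi_\nu$ for large $\nu$. By Lemma 4 and Sard's theorem, almost every point of $\psi_\nu(\Omega_\nu)$ has a second preimage, which lies in $\mathcal R\setminus\Omega_\nu$. The absolute Jacobian of $\psi_\nu$ is $|\phi_\nu|^{-n}\sqrt{\Gamma_\nu}$, where
$$\Gamma_\nu(\rho)=\det\big(\phi_\nu(\rho),\phi_\nu(\tau_1),\dots,\phi_\nu(\tau_{n-1})\big)^2$$
and the $\tau_i$ form an orthonormal tangent frame. The norms $|\phi_\nu|$ are uniformly bounded above and away from zero. The area formula therefore gives
$$\int_{\Omega_\nu}\sqrt{\Gamma_\nu}\le C\int_{\mathcal R\setminus\Omega_\nu}\sqrt{\Gamma_\nu}, \tag{B1}$$
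with $C$ independent of $\nu$.

No $\Gamma_\nu$ vanishes identically for large $\nu$. Otherwise the constant-rank theorem and Fubini's theorem would prevent the analytic map $\psi_\nu$ from being injective on a set of positive volume. Each $\Gamma_\nu$ is a quadratic form in the bounded multivector $\rho\wedge\tau_1\wedge\dots\wedge\tau_{n-1}$. All of them thus lie in one finite-dimensional space of bounded continuous functions. Divide each by its supremum and pass to a uniformly convergent subsequence. The left side of (B1) then has a positive limit, while the right side tends to zero. This is a contradiction.

**Step 3: for some $V$, the space $\mathcal L_V$ is spanned by one matrix whose kernel is exactly $V$.** Choose a regular value of $\psi$ that is not attained at lower rank. By Step 2 it has a preimage $\rho$, with support $V$.

This preimage is unique. If there were two, then for large $\nu$ the map $\psi_\nu$ would have two disjoint inverse branches over a fixed small ball, with Jacobians bounded away from zero. At each point of the ball, at least one branch would lie outside $\Omega_\nu$. This would bound $\mathrm{vol}(\mathcal R\setminus\Omega_\nu)$ from below.

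The differential is injective at $\rho$. For $V$ and all nearby subspaces, $\mathcal L_V$ is therefore spanned by a PSD matrix $Y$ of unit trace, depending smoothly on the subspace. Let $W=\ker Y$ at $V$, and let $w=\dim W$.

Write $V$ as the column span of a $d\times r$ matrix $X$, and differentiate $YX=0$ to get $\dot YX=-Y\dot X$. As $\dot X$ varies, the right side fills a real space of dimension $2r(d-w)$. Moreover $\langle z|\dot Y|z\rangle=0$ for $z\in W$, since the nonnegative function $\langle z|Y|z\rangle$ has a minimum at $V$. Hence $Y$ and its derivatives span at least $2r(d-w)+1$ dimensions of matrices in $\mathcal L$ whose compression to $W$ vanishes. The compression of $\mathcal L$ to $W$ has dimension at most
$$n-2r(d-w)=r(2w-r).$$
Consequently $\phi$ sends the states on $W$ into an affine space of dimension $r(2w-r)-1$. On those of rank at most $r$, the value $\phi(\rho)$ is regular and has exactly one preimage. Their image is compact, so the map is not onto. Lemma 4 excludes $w>r$, and thus $W=V$.

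Call a tuple $(v_1,\dots,v_r)$ *good* if it spans an $r$-dimensional subspace with the property in Step 3. Goodness is expressed by the nonvanishing of minors. There is therefore a nonzero real polynomial $h$ such that every tuple with $h\ne0$ is good.

**Step 4: the line $\mathcal L_V$ depends quadratically on each spanning vector.** Fix a tuple with $h\neq0$, and let $V'$ be the span of $v_1,\dots,v_{r-1}$. Regard $\mathcal L'=\{Y\in\mathcal L:YV'=0\}$ as a space of matrices on $V'^\perp$. Restricting $h$ gives a nonzero polynomial $h'$ on $V'^\perp$ such that $h'(x)\ne0$ implies that $(v_1,\dots,v_{r-1},x)$ is good. For such $x$, let $Y(x)$ be the corresponding PSD matrix of unit trace. Its kernel in $V'^\perp$ is $\mathbb Cx$. Adding two such matrices with different kernels gives a positive definite $E\in\mathcal L'$.

Fix $x_0$ with $h'(x_0)\neq0$. The gradient of the determinant on $\mathcal L'$ at $Y(x)$ is a nonzero multiple of the functional
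$$\ell_x:Y\mapsto\langle x|Y|x\rangle,$$
and $\ell_x(E)>0$. Exactly one real irreducible factor $q$ of the determinant thus vanishes at $Y(x_0)$, and it occurs once. We claim that $\deg q\le2$.

Choose $z$ with $\mathrm{adj}(Y(x_0))z=x_0$, and put $g(Y)=h'(\mathrm{adj}(Y)z)$. Since $g(Y(x_0))\ne0$, the polynomial $q$ does not divide $g$. If $\det Y=0$ and $g(Y)\ne0$, then $Y$ annihilates the span of a good tuple, so by Step 1 it is positive or negative semidefinite.

Now $q$ is homogeneous and $q(E)\neq0$. The discriminant of $t\mapsto q(Y+tE)$ and its resultant with $t\mapsto g(Y+tE)$ are nonzero polynomials in $Y$. For generic $Y$, there are therefore $\deg q$ distinct roots, and $g$ vanishes at none of them. The roots are real because $E$ is positive definite. Each makes $Y+tE$ singular and semidefinite, which can happen for at most two values of $t$. This proves the claim.

For $x$ near $x_0$, the gradient $\nabla q(Y(x))$ is a nonzero multiple of $\ell_x$. These functionals span the dual of $\mathcal L'$, whose dimension is at least two. Hence $q$ is a nondegenerate quadratic form, and $Y(x)$ is proportional to $(\nabla q)^{-1}\ell_x$. The latter is linear in $|x\rangle\langle x|$. Polynomial identities extend from open sets, so we have a nonzero linear map $\Phi$, from Hermitian $d\times d$ matrices to $\mathcal L$, such that for every $v$
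$$\Phi(|v\rangle\langle v|)\,v=0,\qquad \Phi(|v\rangle\langle v|)\,v_i=0\quad(i<r). \tag{B2}$$

**Step 5: an equation of degree $r+1$ for $\partial K$.** Consider the equations $Yv_1=\dots=Yv_r=0$ for $Y\in\mathcal L$. Over the field of real rational functions of the $v_i$, their solutions form a line. Choose a polynomial generator $\mathbf Y(v_1,\dots,v_r)$ whose coordinates have no common factor. By unique factorization, every polynomial solution is a polynomial multiple of $\mathbf Y$.

Equations (B2) form a homogeneous linear system for $\Phi$, with coefficients polynomial in $v_1,\dots,v_{r-1}$. It has a nonzero solution on an open set of parameters, and therefore has a nonzero polynomial solution. It follows that $\mathbf Y$ has degree at most two in $v_r$.

Mixing the $v_i$ by a unitary $r\times r$ matrix gives another generator with no common factor, so it multiplies $\mathbf Y$ by a nonzero real constant. This constant is a continuous real character of $U(r)$ and hence equals one. In particular, $\mathbf Y$ is symmetric in the $v_i$ and insensitive to their phases. As a function of $v_r$ it is thus a constant plus a linear function of $|v_r\rangle\langle v_r|$. The identity $\mathbf Yv_r=0$ removes the constant. There is consequently a nonzero multilinear form $T$ on Hermitian matrices with
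$$T\big(|v_1\rangle\langle v_1|,\dots,|v_r\rangle\langle v_r|,|z\rangle\langle z|\big)=\langle z|\mathbf Y(v_1,\dots,v_r)|z\rangle. \tag{B3}$$

The form $T$ is symmetric in all $r+1$ arguments. To see this, fix $v_1,\dots,v_{r-1}$ and extend $\mathbf Y$ complex linearly in its last matrix argument. Put
$$\beta(v,z;v',z')=\langle z'|\,\mathbf Y(|v\rangle\langle v'|)\,|z\rangle .$$
We know that $\beta(v,v;v,z')=0$. Treating $v$ and $\bar v$ as independent variables gives $\beta(v,v;v',z')=0$. So $\beta$ is antisymmetric in its first pair, and by Hermiticity in its second pair. Expression (B3) is therefore unchanged when $v_r$ and $z$ are exchanged.

By Step 1 and continuity, $\mathbf Y$ is always semidefinite. Changing $z$ cannot reverse the sign of (B3), and by symmetry neither can changing any other single vector. Two generic tuples are joined by $r+1$ such changes, with nonzero values at every stage. We may thus assume that (B3) is nonnegative. Averaging over unit vectors gives $T(\mathbb 1,\dots,\mathbb 1)>0$.

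Define $P(\rho)=T(\rho,\dots,\rho)$. Since $\mathbf Y$ takes values in $\mathcal L$ and $T$ is symmetric, the value of $P$ on a state depends only on $\phi(\rho)$. If $\rho=\sum_{i\le r}|v_i\rangle\langle v_i|$, every term in the expansion of $P(\rho)$ has a repeated argument and vanishes by (B3). By Step 2, $P$ therefore vanishes on every state that maps to $\partial K$.

Finally, $\mathcal L$ contains each $|j\rangle\langle j|$, so a diagonal state with a zero entry maps to $\partial K$. The homogeneous polynomial $P(\mathrm{diag}(t_1,\dots,t_d))$ is then divisible by $t_1\cdots t_d$. It has degree $r+1$ and is nonzero at the identity. Hence $d\le r+1$, contrary to assumption. $\square$

## Appendix C: A closed-form set of $2r+1$ bases

Let $2\le r\le d-2$, and define
$$v_0=\frac1{\sqrt d}\sum_{j=1}^d|j\rangle,\qquad v_k=v_0-\frac2{\sqrt d}|k\rangle\quad(1\le k\le r-1).$$
Measure the computational basis and its images under the $2r$ unitaries
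$$U_k^\pm=\mathbb 1+(\pm i-1)|v_k\rangle\langle v_k|,\qquad 0\le k\le r-1 .$$
These are Grover-type diffusion operators [14] with phases $\pm i$. Raising the rank by one adds two bases and keeps the earlier ones. The bases reveal how the state acts on $r$ fixed vectors. Positivity and the trace then fix the rest, as for the element-probing measurement in Ref. [1].

Let $N$ be the $d\times r$ matrix with columns $v_0,|1\rangle,\dots,|r-1\rangle$. Let the columns of $X$ be an orthonormal basis of $V$, and let $\gamma$ be the least singular value of $X^\dagger N$. It is positive for almost every $V$.

**Proposition 3:** If $\gamma>0$, then for every state $\rho$ supported in $V$ and every $\sigma\ge0$,
$$\|\sigma-\rho\|_1\le\frac{42\,rd}{\gamma^2}\,\|\mathcal M[\sigma-\rho]\|_2 .$$

*Proof:* Put $\Delta=\sigma-\rho$ and $\xi=\|\mathcal M[\Delta]\|_2$. Write $\Delta v_k=a_kv_k+g_k$, with $a_k$ real and $g_k\perp v_k$. Direct expansion gives
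$$\langle j|U_k^{\pm\dagger}\Delta U_k^\pm|j\rangle-\Delta_{jj}=-2\,\mathrm{Re}\,z_j\mp2\,\mathrm{Im}\,z_j,\qquad z_j=(g_k)_j(v_k)_j .$$
Squaring and summing over both signs and all $j$ gives $\sum_j|z_j|^2\le\xi^2$. Hence $\|g_k\|\le\sqrt d\,\xi$.

For $k\ge1$, Hermiticity of $\Delta$ gives
$$(a_0-a_k)(1-2/d)=\langle g_k|v_0-v_k\rangle+\langle v_0-v_k|g_0\rangle .$$
Since $d\ge4$, we get $|a_0-a_k|\le8\xi$. Next,
$$\Delta|k\rangle=a_k|k\rangle+\tfrac{\sqrt d}2\big(g_0-g_k+(a_0-a_k)v_0\big),$$
and the second term has norm at most $3d\xi$. Because $|\Delta_{kk}|\le\xi$, both $|a_k|$ and $\|\Delta|k\rangle\|$ are at most $(3d+1)\xi$. It follows that $\|\Delta v_0\|\le(3d+9+\sqrt d)\xi\le6d\xi$. In the Hilbert–Schmidt norm, $\|\Delta N\|_2\le6d\sqrt r\,\xi$.

Let $\Pi=N(X^\dagger N)^{-1}X^\dagger$. Then $\|\Delta\Pi\|_1\le6rd\xi/\gamma$, and the operator norm of $\Pi$ is at most $\sqrt2/\gamma$. The range of $\mathbb 1-\Pi$ lies in $V^\perp$, so $S=(\mathbb 1-\Pi)^\dagger\Delta(\mathbb 1-\Pi)$ is PSD. The remainder is
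$$R=\Delta-S=\Delta\Pi+\Pi^\dagger\Delta(\mathbb 1-\Pi).$$
Using $\gamma\le1$, we obtain $\|R\|_1\le6(2+\sqrt2)rd\xi/\gamma^2$. Finally, $\|S\|_1=\mathrm{Tr}\,\Delta-\mathrm{Tr}\,R\le\sqrt d\,\xi+\|R\|_1$. Adding the last two bounds proves the claim. $\square$
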